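# The Value of Time Stamps in Online Strongly Convex Optimization with Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online strongly convex optimization with delayed gradients, and ask whether it helps to know the round in which each gradient was queried. Known regret bounds have the same order with and without these time stamps, so the question concerns the constant in front of $\frac{L^2}{2\beta}\ln T$, where $L$ bounds the gradients and $\beta$ is the modulus of strong convexity. With time stamps and at most $\sigma$ pending gradients, the optimal constant is $1+\sigma$. We show that the answer depends on the dimension. First, we propose an algorithm without time stamps whose constant is exactly $1+\sigma$ in one dimension and at most $3/2+\sqrt2\sigma$ in any dimension. In comparison, we prove that the existing delayed gradient descent and follow-the-regularized-leader methods have constants of at least $2+4\sigma$ and $1+2\sigma$. Second, in two or more dimensions, every algorithm without time stamps loses a factor of at least $1.03$ for each $\sigma\geq1$, and $1.087$ for odd $\sigma$. Finally, in terms of the maximum delay $d$, time stamps improve the optimal constant if and only if the dimension is at least two and $d\geq3$.

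## 1 Introduction

In online convex optimization (OCO), a player picks $x_t$ from a closed convex set $\mathcal X\subseteq\mathbb R^n$, after which an adversary picks a convex loss $f_t$. The goal is to keep the regret
$$R_T=\sum_{t=1}^Tf_t(x_t)-\min_{x\in\mathcal X}\sum_{t=1}^Tf_t(x)$$
small. Under delayed feedback, the gradient $g_t=\nabla f_t(x_t)$ reaches the player only at the end of round $t+d_t-1$, where $d_t\geq1$. Let $\mathcal F_t=\{k\mid k+d_k-1=t\}$. With *time stamps*, the player receives the pairs $(k,g_k)$ for $k\in\mathcal F_t$. With *unknown delays*, it receives only the multiset $\{g_k\}_{k\in\mathcal F_t}$. We measure delays by their maximum and by the maximum backlog,
$$d=\max_td_t,\qquad \sigma=\max_t\big|\{k\leq t\mid k+d_k-1>t\}\big|\leq d-1 .$$

For strongly convex losses, Wan, Tu, and Zhang (2021) proposed DOGD-SC, a delayed online gradient descent (OGD) method with $O(d\log T)$ regret that needs no time stamps. Qiu et al. (2025) improved the bound to $O((1+\sigma)\log T)$ using delayed follow-the-regularized-leader (FTRL). These orders are optimal even when time stamps are available. Moreover, the sum of the received gradients does not depend on their labels. It is therefore tempting to conclude that time stamps are useless under gradient feedback.

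We show that this conclusion is right on the line and wrong in the plane. Let
$$\Lambda_T=\frac{L^2}{2\beta}\ln T,$$
and call the coefficient of $\Lambda_T$ in the worst-case regret, as $T\to\infty$, the *leading constant*. The following table summarizes our results for $\sigma\geq1$.

| Method | Time stamps | Leading constant | Reference |
|---|---|---|---|
| Best possible | yes | $1+\sigma$ | known, see Proposition 1 |
| DOGD-SC | no | $\geq2+4\sigma$ | Proposition 2 |
| Delayed FTRL | no | $\geq1+2\sigma$ | Proposition 2 |
| Algorithm 1, $n=1$ | no | $1+\sigma$ | Theorem 1 |
| Algorithm 1, $n\geq2$ | no | $\leq 3/2+\sqrt2\sigma$ | Theorem 1 |
| Any algorithm, $n\geq2$ | no | $\geq1.03(1+\sigma)$, and $\geq1.087(1+\sigma)$ for odd $\sigma$ | Theorem 2 |

Like DOGD-SC, our algorithm uses only the sum and the number of the arriving gradients. It stores a constant number of vectors and needs no knowledge of $d$, $\sigma$, or $T$.

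The lower bound rests on a new mechanism. The adversary delivers a gradient that could have come from either of two rounds, and the missing label determines a direction shared by the pending gradients. It then builds further gradients along this direction, which the player cannot anticipate. A variant of the mechanism keeps a direction secret for longer than the maximum delay, and yields a complete classification in terms of $d$ (Theorem 3).

## 2 Related Work

In this section, we review the results on which our comparison is based.

### 2.1 The Standard OCO

Without delays, OGD has regret at most $\frac{L^2}{2\beta}(1+\ln T)$ for $\beta$-strongly convex losses (Hazan et al., 2007). Abernethy et al. (2008) showed that this leading constant is optimal. Our lower bounds follow the general approach of relating minimax regret to the variance of a random sequence (Abernethy et al., 2009).

### 2.2 OCO with Time-stamped Delays

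For a fixed delay, Weinberger and Ordentlich (2002) interleaved $d$ copies of a base algorithm, and proved optimality by repeating each loss $d$ times. Joulani et al. (2013) handled arbitrary delays by assigning each round to a copy that is not waiting for feedback. Returning a gradient to its copy requires the time stamp. More recently, Ryabchenko et al. (2026) gave a reduction in the time-stamped protocol that uses a single instance and attains the optimal order of regret.

### 2.3 OCO with Unknown Delays

Quanrud and Khashabi (2015) analyzed delayed OGD for convex losses, and Li et al. (2019) extended it to $(n+1)$-point bandit feedback. The works closest to ours are Wan et al. (2021) and Qiu et al. (2025), whose guarantees concern the order of the regret.

Our algorithm takes from Qiu et al. (2025) the regularization around all past decisions. Its extrapolation step is a form of optimism (Rakhlin and Sridharan, 2013), which Flaspohler et al. (2021) and Hsieh et al. (2022) have applied to delayed feedback to exploit predictable losses. Here, a specific amount of extrapolation improves the worst case.

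Shamir and Szlak (2017) showed that a player who may locally reorder the losses can reduce the cost of delay. In our setting, it is the adversary who reorders the feedback, and it does so secretly.

## 3 Main Results

We first state the time-stamped benchmark and present our algorithm. We then give the lower bounds.

### 3.1 Assumptions and Benchmarks

**Assumption 1.** The queried gradients satisfy $\|g_t\|\leq L$, where $\|\cdot\|$ is the Euclidean norm.

**Assumption 2.** Each $f_t$ is $\beta$-strongly convex over $\mathcal X$.

The next assumption is needed only for lower bounds.

**Assumption 3.** We have $r\mathcal B^n\subseteq\mathcal X\subseteq R\mathcal B^n$ with $r>0$ and $2\beta R\leq L$, where $\mathcal B^n$ is the unit ball.

All our lower bounds use the losses
$$f_t(x)=\langle g_t,x-x_t\rangle+\frac\beta2\|x-x_t\|^2. \tag{1}$$
As in the protocol of Section 1, the adversary sees $x_t$ before choosing $f_t$, and the player may be randomized. For a deterministic player, a bound on the expected regret also gives a fixed sequence of losses and delays with at least that regret.

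The losses (1) are $(L+2\beta R)$-Lipschitz over $\mathcal X$. If losses are required to be $L$-Lipschitz over all of $\mathcal X$ and $4\beta R\leq L$, our lower bounds thus hold with $L-2\beta R$ in place of $L$. The separations then persist whenever $\beta R/L$ is small enough.

The following benchmark is essentially known from the work reviewed in Sections 2.1 and 2.2.

**Proposition 1.** Under Assumptions 1–3, the minimax regret with time stamps is $(1+\sigma+o(1))\Lambda_T$ over delay sequences with backlog at most $\sigma$. It is $(d+o(1))\Lambda_T$ over those with maximum delay at most $d$.

DOGD-SC and delayed FTRL do not reach this benchmark, however they are analyzed.

**Proposition 2.** Let all delays equal $d=\sigma+1$, and let $x_1$ be an interior point of $\mathcal X$. Under Assumptions 1 and 2, the worst-case regret of DOGD-SC is at least $(2+4\sigma-o(1))\Lambda_T$. That of the delayed FTRL of Qiu et al. (2025) is at least $(1+2\sigma-o(1))\Lambda_T$.

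### 3.2 Delayed FTRL with Extrapolation

The hard sequences in Proposition 2 consist of long runs of equal gradients, on which a delayed method always lags behind. Extrapolating along the latest gradient helps on such sequences, but hurts on oscillating ones. We balance the two effects with two changes to delayed FTRL.

First, arriving gradients enter a buffer, which releases one averaged gradient $v_t$ per round. Second, we move from the FTRL point along $-v_t$, by a fraction $\kappa$ of the step that the unreleased gradients would cause if they all equaled $v_t$. Below, $\Pi_{\mathcal X}$ denotes the Euclidean projection.

---

**Algorithm 1** Delayed FTRL with Extrapolation

**Initialization:** Choose $x_1\in\mathcal X$. Set $B=V_0=0\in\mathbb R^n$ and $N=\sigma_0=0$. Set $\kappa=1/2$ if $n=1$, and $\kappa=1/\sqrt8$ otherwise.

**For** $t=1,2,\dots$:

1. Play $x_t$. Update $B\leftarrow B+\sum_{k\in\mathcal F_t}g_k$ and $N\leftarrow N+|\mathcal F_t|$.
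2. If $N>0$, set $v_t=B/N$, $B\leftarrow B-v_t$, $N\leftarrow N-1$, and $\sigma_t=\sigma_{t-1}$. Otherwise, set $v_t=0$ and $\sigma_t=\sigma_{t-1}+1$.
3. Set $V_t=V_{t-1}+v_t$ and $\eta_t=1/(\beta t)$, and compute
$$p_t=\Pi_{\mathcal X}\Big(\frac1t\sum_{s=1}^tx_s-\eta_tV_t\Big),\qquad x_{t+1}=\Pi_{\mathcal X}\big(p_t-\kappa\sigma_t\eta_tv_t\big).$$

---

**Theorem 1.** Under Assumptions 1 and 2, for every $T$ and every delay sequence, Algorithm 1 satisfies
$$R_T\leq\Gamma\,\frac{L^2}{2\beta}(2+\ln T),\qquad \Gamma=\begin{cases}1+\sigma&\text{if }n=1,\\ \frac32+\sqrt2\,\sigma&\text{if }n\geq2.\end{cases}$$

By Proposition 1, Algorithm 1 has the optimal leading constant for $n=1$, even among algorithms that use time stamps. For $n\geq2$, its constant is smaller than those in Proposition 2 for every $\sigma\geq1$.

### 3.3 Lower Bounds for Unknown Delays

In two or more dimensions, no algorithm can close the remaining gap to the benchmark.

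**Theorem 2.** Let $n\geq2$ and $\sigma\geq1$, and let Assumption 3 hold. For all sufficiently large $T$ and every algorithm without time stamps, there is an adversary satisfying Assumptions 1 and 2, with backlog at most $\sigma$, such that
$$\mathbb E[R_T]\geq1.03\,(1+\sigma)\Lambda_T .$$
If $\sigma$ is odd, $1.03$ can be replaced by $1.087$.

Hence, for $n\geq2$ and $\sigma\geq1$, removing the time stamps multiplies the asymptotic minimax regret by a factor between $1.03$ and $1.46$. The separation already appears with one pending gradient and delays in $\{1,2,3\}$.

The instances behind Theorem 2 have maximum delay larger than $1+\sigma$, so they do not settle the question for the parameter $d$ of Wan et al. (2021). For that parameter, there is a further obstacle: a backlog that stays at $d-1$ forces the gradients to arrive in order. The adversary must therefore give up backlog to create any ambiguity. The next theorem determines when this trade is profitable.

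**Theorem 3.** Under Assumptions 1–3, consider the minimax regret without time stamps over delay sequences with maximum delay at most $d$.

1. If $n=1$ or $d\leq2$, it equals $(d+o(1))\Lambda_T$.
2. If $n\geq2$ and $d\geq3$, it is at least $(1+c_0)d\Lambda_T$ for all sufficiently large $T$, where $c_0>0$ is an absolute constant.

The second part is a qualitative statement. Our proof gives only $c_0=10^{-6}$, which we have not tried to optimize.

## 4 Analysis

In this section, we prove Theorems 1–3. Propositions 1 and 2 are proved in the appendix.

### 4.1 Preliminaries

Let $G_t=\sum_{s\leq t}g_s$. In Algorithm 1, induction shows that $\|B\|\leq NL$, so $\|v_t\|\leq L$. It also shows that, at the end of round $t$, the number of pending gradients plus $N$ equals $\sigma_t$. Since $\sigma_t$ increases only when $N=0$, we obtain
$$\sigma_t\leq\min\{\sigma,t\},\qquad\|G_t-V_t\|\leq\sigma_tL. \tag{2}$$

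Define
$$\Psi_t(z)=\min_{x\in\mathcal X}\Big\{\langle z,x\rangle+\frac\beta2\sum_{s=1}^t\|x-x_s\|^2\Big\}.$$
This function is concave. Its gradient is the minimizer
$$y_t(z)=\Pi_{\mathcal X}\Big(\frac1t\sum_{s\leq t}x_s-\eta_tz\Big),$$
which is $\eta_t$-Lipschitz. Therefore,
$$-\frac{\eta_t}2\|h\|^2\leq\Psi_t(z+h)-\Psi_t(z)-\langle y_t(z),h\rangle\leq0. \tag{3}$$
Note that $p_t=y_t(V_t)$. We also write $M_t=(G_t+V_t)/2$.

### 4.2 Proof of Theorem 1

Assumption 2 gives $R_T\leq\sum_{t=1}^T\langle g_t,x_t\rangle-\Psi_T(G_T)$. In place of $\Psi_t(G_t)$, we track
$$\Phi_t=2\Psi_t\Big(\frac{G_t+V_{t-1}}2\Big)-\Psi_t(V_{t-1}).$$
The increment of $\Phi_t$ pairs the new gradient $g_{t+1}$ with the extrapolation direction $v_t$.

By (3) and $\Psi_1(0)=0$, we have $\langle g_1,x_1\rangle-\Phi_1\leq L^2/(4\beta)$. Applying (3) twice at the midpoint of $G_T$ and $V_{T-1}$, and then using (2), we have
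$$\Phi_T-\Psi_T(G_T)\leq\frac{\|G_T-V_{T-1}\|^2}{4\beta T}\leq\frac{(1+\sigma)L^2}{4\beta}.$$
Moreover, $\Psi_{t+1}\geq\Psi_t$ and $\Psi_{t+1}(V_t)\leq\Psi_t(V_t)+\frac\beta2\|p_t-x_{t+1}\|^2$. It follows that
$$\langle g_{t+1},x_{t+1}\rangle+\Phi_t-\Phi_{t+1}\leq E_t+\frac\beta2\|p_t-x_{t+1}\|^2, \tag{4}$$
where
$$E_t=\langle g_{t+1},x_{t+1}\rangle-2\Psi_t\Big(M_t+\frac{g_{t+1}}2\Big)+2\Psi_t\Big(M_t-\frac{v_t}2\Big)+\Psi_t(V_t)-\Psi_t(V_t-v_t).$$
The main step is the following lemma.

**Lemma 1.** Algorithm 1 ensures $E_t\leq\Gamma\eta_tL^2/2$ for every $t\geq1$.

For the last term of (4), we use (2), the bound $\sum_{t\geq1}\min\{\sigma,t\}^2/t^2\leq2\sigma$, and $\kappa\leq1/2$ to get
$$\sum_{t=1}^{T-1}\frac\beta2\|p_t-x_{t+1}\|^2\leq\frac{\kappa^2L^2}{2\beta}\sum_{t=1}^{T-1}\frac{\sigma_t^2}{t^2}\leq\frac{\sigma L^2}{4\beta}.$$
Summing (4) over $t<T$ and adding the two boundary terms yields
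$$R_T\leq\frac{\Gamma L^2}{2\beta}(1+\ln T)+\frac{(1+\sigma)L^2}{2\beta}.$$
The theorem follows because $1+\sigma\leq\Gamma$. ∎

### 4.3 Proof of Lemma 1

We write $g=g_{t+1}$, $x=x_{t+1}$, and $s=\sigma_t$, and drop the index $t$ from all other quantities.

**The case $n\geq2$.** Let $q=y(M)$. By (2), $\|p-q\|\leq\eta sL/2$. Applying (3) at $M$ and at $V$ gives
$$E\leq\langle g,x-q\rangle+\langle v,p-q\rangle+\frac{\eta\|g\|^2}4+\frac{\eta\|v\|^2}2. \tag{5}$$
If $s=0$, then $x=p=q$ and both inner products vanish. Otherwise, let $\tau=\kappa s\eta$. Since $x=\Pi_{\mathcal X}(p-\tau v)$ and $q\in\mathcal X$, we have
$$\langle v,x-q\rangle\leq\frac{\|p-q\|^2-\|x-q\|^2-\|p-x\|^2}{2\tau}.$$
Young's inequality gives
$$\langle g,x-q\rangle\leq\frac{\tau L^2}2+\frac{\|x-q\|^2}{2\tau},\qquad\langle v,p-x\rangle\leq\frac{\tau L^2}2+\frac{\|p-x\|^2}{2\tau}.$$
Adding these three inequalities, we bound the sum of the inner products in (5) by
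$$\tau L^2+\frac{\|p-q\|^2}{2\tau}\leq\eta sL^2\Big(\kappa+\frac1{8\kappa}\Big)=\frac{\eta sL^2}{\sqrt2}.$$
Hence $E\leq(3/2+\sqrt2s)\eta L^2/2$.

**The case $n=1$.** By rescaling the losses and reflecting the line, we may assume that $L=1$ and $g+v\geq0$. Define
$$a(z)=\frac{p-y(V+z)}\eta,\qquad A(z)=\int_0^za(w)\,dw,\qquad b=\frac{p-x}\eta,\qquad m=M-V.$$
The function $a$ is nondecreasing and $1$-Lipschitz with $a(0)=0$, so $A(z)\leq z^2/2$. The number $b$ lies between $0$ and $sv/2$, and $|m|\leq s/2$. Since $\Psi(V+z)=\Psi(V)+pz-\eta A(z)$, we have
$$\frac E\eta=-gb+2\int_{m-v/2}^{m+g/2}a(w)\,dw+A(-v). \tag{6}$$
We show that (6) is at most $(1+s)/2$ by distinguishing three cases.

*(i) $s=0$.* Then $b=m=0$, and (6) equals
$$2A(g/2)+\big[A(-v)-2A(-v/2)+A(0)\big]\leq\frac{g^2}4+\frac{v^2}4\leq\frac12.$$

*(ii) $s\geq1$ and $gb\geq sgv/2$.* Because $a$ is nondecreasing, replacing $m$ by $s/2$ cannot decrease the integral. The range of integration is then contained in $[0,\infty)$, where $a(w)\leq w$. Thus
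$$\frac E\eta\leq-\frac{sgv}2+\frac{(s+g)^2-(s-v)^2}4+\frac{v^2}2=\frac s2(g+v-gv)+\frac{g^2+v^2}4 .$$
This is at most $(1+s)/2$, since $g+v-gv=1-(1-g)(1-v)\leq1$.

*(iii) $s\geq1$ and $gb<sgv/2$.* As $b$ lies between $0$ and $sv/2$, we must have $gv>0$. Hence $g,v>0$ and $b<sv/2$. The projection defining $x$ is then active, so $x$ is the left endpoint of $\mathcal X$ and $a\leq b$ everywhere. Therefore
$$\frac E\eta\leq-gb+(g+v)b+\frac{v^2}2=vb+\frac{v^2}2\leq\frac{1+s}2 .$$

Since $s\leq\sigma$, the lemma follows. ∎

### 4.4 Proof of Theorem 2

We reduce lower bounds to a question about the variance of a sum.

A *block* of length $K$ is a finitely supported random sequence of vectors $\hat g_1,\dots,\hat g_K$ of norm at most $L$, together with their delivery times. A vector scheduled for delivery after round $K$ is delivered at the end of round $K$ instead. This increases neither the delays nor the backlog.

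A block is *unpredictable* if each $\hat g_s$ has conditional mean zero given the multisets delivered in rounds $1,\dots,s-1$. Its *rate* is
$$\nu=\frac1{KL^2}\,\mathbb E\Big\|\sum_{s=1}^K\hat g_s\Big\|^2 .$$

**Lemma 2.** Let Assumption 3 hold, and fix an unpredictable block with rate $\nu$ and a number $\nu'<\nu$. For all sufficiently large $T$, an adversary using the losses (1) can force $\mathbb E[R_T]\geq\nu'\Lambda_T$ against every algorithm without time stamps. Its gradients have norm at most $L$, and its maximum delay and backlog do not exceed those of the block.

It remains to construct an unpredictable block with backlog $\sigma$ and rate larger than $1+\sigma$. We describe the vectors in units of $L$. Let
$$c=1+\sigma,\qquad j=\lfloor c/2\rfloor,\qquad k=c-j,\qquad\theta=\arccos(0.9).$$
The block consists of $P$ periods of $c$ rounds each.

**The vectors.** Let $\zeta_1,\xi_1,\zeta_2,\xi_2,\dots$ be independent uniform signs, and let $(a_1,w_1)$ be a fixed orthonormal pair. Recursively define
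$$u_i(\phi)=\cos\phi\;\zeta_ia_i+\sin\phi\;\xi_iw_i,\qquad a_{i+1}=u_i(\theta),\qquad w_{i+1}=u_i(\theta+\pi/2).$$
Each pair $(a_i,w_i)$ is orthonormal and depends only on signs with index less than $i$.

Period $i$ contains $k$ copies of the *common vector* $u_i(\theta)=a_{i+1}$ and $j$ copies of the *secret vector*
$$u_i(\theta+2\theta\xi_{i+1})=\cos2\theta\;a_{i+1}+\sin2\theta\;\xi_{i+1}w_{i+1}.$$
The secret vectors occupy the first $j$ rounds of the period if $\xi_{i+1}=1$, and the last $j$ rounds if $\xi_{i+1}=-1$. For example, when $\sigma=1$, the two angles in a period are either $(3\theta,\theta)$ or $(\theta,-\theta)$.

**The delays.** The vectors of period $i$ are delivered one at a time at the ends of rounds $ic,\dots,ic+c-1$, with all common vectors first. The backlog is at most $c-1=\sigma$. The time stamps of the common vectors would reveal $\xi_{i+1}$, but their values do not.

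**Unpredictability.** The first secret vector of period $i-1$ arrives at the end of the $k$-th round of period $i$. Hence, in each of the first $k$ rounds of period $i$, the available feedback depends only on signs with index less than $i$. Flipping both $\zeta_i$ and $\xi_i$ negates the current vector, so its conditional mean is zero.

In each of the last $j$ rounds, the available feedback may also depend on $\xi_i$, but not on $\zeta_i$ or $\xi_{i+1}$. The current vector is
$$u_i(\xi_{i+1}\theta)=\cos\theta\;\zeta_ia_i+\sin\theta\;\xi_{i+1}\xi_iw_i ,$$
whose conditional mean is again zero.

**The rate.** Let $C=k+j\cos2\theta$. The sum of the vectors in period $i$ is
$$C\cos\theta\;\zeta_ia_i+C\sin\theta\;\xi_iw_i+j\sin2\theta\;\xi_{i+1}w_{i+1}.$$
The unit vectors $\zeta_1a_1,\xi_1w_1,\zeta_2a_2,\dots$ form a martingale difference sequence. Collecting their coefficients for $2\leq i\leq P$ gives $\nu\geq\frac{P-1}{P}\cdot\frac Wc$, where
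$$W=C^2\cos^2\theta+(C\sin\theta+j\sin2\theta)^2 .$$
We have $\cos2\theta=0.62$, $\sin^22\theta=0.6156$, and $2\sin\theta\sin2\theta=0.684$. Therefore
$$W=C^2+0.684\,Cj+0.6156\,j^2=c^2+0.42408\,j^2-0.076\,kj .$$

If $\sigma$ is odd, then $j=k=c/2$ and $W=1.08702\,c^2$. In general, $k\leq2j$ and $j\geq c/3$, so
$$W\geq c^2+0.27208\,j^2>1.0302\,c^2.$$
Taking $P$ large and applying Lemma 2 proves the theorem. ∎

### 4.5 Proof of Lemma 2

For the losses (1), let
$$\mu_t=\frac1t\sum_{s\leq t}\Big(x_s-\frac{g_s}\beta\Big)$$
be the minimizer of $\sum_{s\leq t}f_s$ over $\mathbb R^n$, and let $U_t=-\sum_{s\leq t}f_s(\mu_t)$. Since $f_s(x_s)=0$, we have $R_T=U_T$ whenever $\mu_T\in\mathcal X$.

Consider $K$ further rounds after round $t$. Write $e_s=x_s-\mu_t$ and $Z=\sum_s(g_s-\beta e_s)$, where sums range over these rounds. Completing the square gives
$$\mu_{t+K}=\mu_t-\frac Z{\beta(t+K)},\qquad U_{t+K}-U_t=\sum_s\Big(\langle g_s,e_s\rangle-\frac\beta2\|e_s\|^2\Big)+\frac{\|Z\|^2}{2\beta(t+K)}. \tag{7}$$

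The adversary needs a drift in the direction $e_s$ to offset the negative term in (7). Simply adding $\beta e_s$ to $\hat g_s$ would let the player mark each gradient through its choice of $x_s$, and so recover the time stamps. We create the drift by random interruptions instead.

**The adversary.** In the first $t_0$ rounds, it uses $g_s=\beta x_s$ without delay. Then $\mu_{t_0}=0$ and $U_{t_0}\geq0$. The remaining rounds are divided into groups of $K$. The group following round $t$ is *active* if it is complete and $\|\mu_t\|\leq r/2$.

In an inactive group, the adversary uses $g_s=\beta e_s$ without delay. By (7), this leaves $\mu$ unchanged and does not decrease $U$.

In an active group, it draws a fresh copy of the block, follows its delivery times, and chooses gradients as follows.

- As long as no interruption has occurred, it interrupts in round $s$ with probability $\beta\|e_s\|/L$ and sets $g_s=Le_s/\|e_s\|$. With the remaining probability, it sets $g_s=\hat g_s$.
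- After an interruption, it sets $g_s=\beta e_s$ for the rest of the group.

While $\mu_t\in\mathcal X$, Assumption 3 gives $\beta\|e_s\|\leq L$. Hence these rules are valid, $\|g_s\|\leq L$, and $\|Z\|\leq2KL$. If $t_0\geq4KL/(\beta r)$, each group moves $\mu$ by at most $r/2$. By induction, $\mu$ lies in $r\mathcal B^n\subseteq\mathcal X$ at the end of every group.

**One active group.** Condition on the history before the group and on the player's random seed. Let $I_s$ be the indicator that no interruption occurred in this group before round $s$. With the convention $0/0=0$,
$$g_s-\beta e_s=\Big[(I_s-I_{s+1})\frac{Le_s}{\|e_s\|}-I_s\beta e_s\Big]+I_{s+1}\hat g_s .$$
The bracket has mean zero given everything that precedes the adversary's coin in round $s$.

For the last term, let $\hat e_s$ be the value of $e_s$ in the run without interruptions. It is a function of the block's feedback before round $s$, and $e_s=\hat e_s$ when $I_s=1$. Given the block, the probability of $I_{s+1}=1$ is $\prod_{t<i\leq s}(1-\beta\|\hat e_i\|/L)$, which is a function of the same feedback. Unpredictability thus gives $\mathbb E[I_{s+1}\hat g_s]=0$ and $\mathbb E[I_{s+1}\langle\hat g_s,e_s\rangle]=0$. Consequently,
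$$\mathbb E[Z]=0,\qquad\mathbb E\langle g_s,e_s\rangle=\beta\,\mathbb E\|e_s\|^2. \tag{8}$$

Let $\hat Z=\sum_s\hat g_s$ and $Q=\sum_s\mathbb E\|e_s\|^2$. The probability of an interruption is at most $\frac\beta L\sum_s\mathbb E\|e_s\|$, so
$$\mathbb E\|Z-\hat Z\|\leq(2K+1)\beta\sum_s\mathbb E\|e_s\|\leq3K^{3/2}\beta\sqrt Q .$$
Also, $\|Z\|^2\geq\|\hat Z\|^2-2KL\|Z-\hat Z\|$. Substituting these bounds and (8) into (7), we get
$$\begin{aligned}\mathbb E[U_{t+K}-U_t]&\geq\frac{\nu KL^2}{2\beta(t+K)}+\frac{\beta Q}2-\frac{3K^{5/2}L\sqrt Q}{t+K}\\&\geq\frac{\nu KL^2}{2\beta(t+K)}-\frac{9K^5L^2}{2\beta(t+K)^2}.\end{aligned} \tag{9}$$

**All groups.** By (7) and (8), the values of $\mu$ at the ends of groups form a martingale with second moment at most $4KL^2/(\beta^2t_0)$. By Doob's inequality, all complete groups are active with probability at least $1-\epsilon$, where $\epsilon=16KL^2/(\beta^2r^2t_0)$. Summing (9) yields
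$$\mathbb E[R_T]\geq(1-\epsilon)\nu\Lambda_T-O(1),$$
where the last term depends on neither $T$ nor the algorithm. It remains to fix $t_0$ so large that $(1-\epsilon)\nu>\nu'$. ∎

### 4.6 Proof of Theorem 3

**Part 1.** The lower bound follows from Proposition 1. The upper bound follows from Theorem 1 if $n=1$, and from OGD if $d=1$.

Let $d=2$. We run two copies of OGD, with iterates $z_1,z_2$, and assign each round to a copy that is not waiting for feedback. The $N$-th update of a copy computes $z'=z-g/(\beta N)$ and then projects. For every $x\in\mathcal X$,
$$\langle g,z-x\rangle-\frac\beta2\|z-x\|^2=\frac{\beta(N-1)}2\|z-x\|^2-\frac{\beta N}2\|z'-x\|^2+\frac{\|g\|^2}{2\beta N}. \tag{10}$$

A gradient that arrives alone can be identified. It belongs to the previous round if that round is pending, and to the current round otherwise.

If two gradients $g,g'$ arrive together, then both copies are due for an update, say their $N_1$-th and $N_2$-th. We set both iterates to the projection of
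$$\frac{N_1z_1'+N_2z_2'}{N_1+N_2}=\frac{N_1z_1+N_2z_2-(g+g')/\beta}{N_1+N_2},$$
which can be computed without the labels.

Neither this averaging nor a projection increases $\sum_i\frac{\beta N_i}2\|z_i-x\|^2$, where $N_i$ counts the updates of copy $i$. Hence (10) telescopes, with a virtual update for a gradient still pending after round $T$. We conclude that $R_T\leq2\cdot\frac{L^2}{2\beta}(1+\ln T)$.

**Part 2.** We construct an unpredictable block with maximum delay $d$ and rate larger than $d$. For convenience, its $3d$ rounds are numbered $-d+1,\dots,2d$. They are divided into three consecutive segments of length $d$.

Let $j=\lfloor d/3\rfloor\geq d/5$ and $\omega=1/100$. Let $\zeta_1,\zeta_2,\zeta_3,\xi_1,\xi_2,\xi_3$ be independent uniform signs, and define
$$Y_t=2\xi_1\mathbf 1[j-d<t\leq j]+4\xi_2\mathbf 1[2j-d<t\leq2j]+\xi_3\mathbf 1[\xi_1\neq\xi_2]\,\mathbf 1[0<t\leq d+j].$$
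For $t$ in segment $\ell$, the vector $\hat g_t$ is supported on the first two coordinates and equals
$$\hat g_t=L\Big(\zeta_\ell\sqrt{1-\omega^2Y_t^2},\ \omega Y_t\Big).$$
The sign $\xi_3$ is used for $d+j$ rounds, so it must remain secret beyond the maximum delay.

All delays equal $d$, with the following exception. If $\xi_1\neq\xi_2$, each round $i\in\{1,\dots,j\}$ has a *partner*, whose vector is delivered together with $\hat g_i$ at the end of round $i+d-1$. The partner is chosen as follows.

| Case | $Y_i$ | Partner | $Y$ of the partner |
|---|---|---|---|
| $\xi_3=\xi_2$ | $3\xi_2$ | $2j+i$ | $\xi_2$ |
| $\xi_3=-\xi_2$ | $\xi_2$ | $j+i$ | $3\xi_2$ |

Since $3j\leq d$, each partner lies in the middle segment and has a delay between $1$ and $d$. The unordered pair of delivered vectors is the same in both rows.

We now check unpredictability term by term.

- No vector of a segment arrives before the end of that segment. Hence the first coordinate has conditional mean zero.
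- The feedback available in a round $t\leq j$ comes from rounds at most $j-d$, and does not depend on $\xi_1$.
- The feedback available in a round $t\leq2j$ comes from rounds at most $2j-d$, and does not depend on $\xi_2$.
- The feedback available in a round $t\leq d+j$ comes from rounds at most $j$ and their partners. By the table, it does not depend on $\xi_3$.

Thus each of the three terms of $Y_t$ has conditional mean zero, and the block is unpredictable.

These three terms are uncorrelated, so
$$\mathbb E\Big(\sum_tY_t\Big)^2=20d^2+\frac{(d+j)^2}2,\qquad\sum_t\mathbb EY_t^2=20d+\frac{d+j}2\leq21d .$$
Since $|Y_t|\leq6$, we also have $\sum_t\mathbb EY_t^4\leq756d$. We use $\sqrt{1-z}\geq1-z/2-z^2/2$ for $z\in[0,1]$, and $(d-h)^2\geq d^2-2dh$. For sums over one segment, these give
$$\Big(\sum_t\sqrt{1-\omega^2Y_t^2}\Big)^2\geq d^2-d\omega^2\sum_tY_t^2-d\omega^4\sum_tY_t^4 .$$
The signs $\zeta_\ell$ remove the cross terms between segments. Therefore
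$$\frac1{L^2}\,\mathbb E\Big\|\sum_t\hat g_t\Big\|^2\geq3d^2+\frac{j(d+j)}2\omega^2-756d^2\omega^4\geq d^2\big(3+0.12\,\omega^2-756\,\omega^4\big).$$
Dividing by $3d$ gives $\nu\geq(1+1.48\cdot10^{-6})d$. Lemma 2 completes the proof. ∎

## 5 Conclusion

We have determined when time stamps affect the leading term of the minimax regret in online strongly convex optimization. In one dimension they do not, and a simple extrapolation of delayed FTRL attains the optimal constant. In higher dimensions they do, for every backlog bound $\sigma\geq1$ and every delay bound $d\geq3$. Our algorithm still improves on DOGD-SC and delayed FTRL in that case.

Two questions remain open. The first is the exact optimal constant for $n\geq2$, where our bounds do not meet. The second is whether the separation survives when a randomized player faces an oblivious adversary. Such an adversary cannot use the interruptions of Lemma 2, so the player might be able to mark its gradients by perturbing its decisions.

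## Appendix A. Proof of Proposition 1

For the upper bound, we follow Joulani et al. (2013) and assign each round to a copy of OGD that is not waiting for feedback. At most $1+\sigma\leq d$ copies are needed. By (10), each has regret at most $\frac{L^2}{2\beta}(1+\ln T)$.

For the lower bound, consider the block that repeats one vector of norm $L$, multiplied by a uniform sign, for $K$ rounds, and delivers everything at the end of round $K$. Its rate is $K$, its maximum delay is $K$, and its backlog is $K-1$. No feedback arrives before the block ends, so the proof of Lemma 2 also applies to algorithms with time stamps. We take $K=1+\sigma$ or $K=d$. ∎

## Appendix B. Proof of Proposition 2

As long as the constraint is inactive, both algorithms satisfy
$$x_{t+1}=x_t-\gamma_tg_{t-d+1}\qquad(t\geq d).$$
For DOGD-SC, $\gamma_t=2/(\beta(t-d+1))$. Delayed FTRL plays the minimizer of $\langle G_{t-d+1},x\rangle+\frac\beta2\sum_{s\leq t}\|x-x_s\|^2$, and subtracting consecutive optimality conditions gives $\gamma_t=1/(\beta t)$. In both cases, $\gamma_t=\lambda/(\beta t)+O(t^{-2})$, with $\lambda=2$ and $\lambda=1$ respectively.

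Fix $K\geq d$ and a unit vector $e$. We use the losses (1), with $g_t=0$ for $t\leq t_0$, followed by alternating runs of $K$ copies of $Le$ and $K$ copies of $-Le$. Then $\|G_t\|\leq KL$. Summation by parts gives, for $t>d$,
$$x_t=z_t-\gamma_{t-1}G_{t-d},$$
where $z_t=x_1$ for $t\leq t_0$ and $\|z_{t+1}-z_t\|=O(t^{-2})$. The implied constant does not depend on $t_0$. Hence $\|x_t-x_1\|=O(1/t_0)$, and for large $t_0$ the constraint is never active.

Let $x^*=\lim_tz_t\in\mathcal X$. Then $\|x_t-x^*\|=O(1/t)$, and another summation by parts gives $\sum_{t\leq T}\langle g_t,z_t-x^*\rangle=O(1)$. Comparing with $x^*$, we obtain
$$R_T\geq-\frac\lambda\beta\sum_{t=d+1}^T\frac{\langle g_t,G_{t-d}\rangle}t-O(1).$$

The sequence
$$-\langle g_t,G_{t-d}\rangle=-\langle g_t,G_{t-1}\rangle+\sum_{i=1}^{d-1}\langle g_t,g_{t-i}\rangle$$
is eventually periodic. Since $\|G_t\|^2-\|G_{t-1}\|^2=2\langle g_t,G_{t-1}\rangle+L^2$ for $t>t_0$, its first term averages to $L^2/2$ over a period. The term $\langle g_t,g_{t-i}\rangle$ averages to $L^2(1-2i/K)$. Therefore
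$$R_T\geq\lambda\Big(2d-1-\frac{2d(d-1)}K\Big)\Lambda_T-O(1).$$
Since $K$ is arbitrary and $2d-1=1+2\sigma$, the proposition follows. ∎
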